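# THE EXACT ROBUSTNESS OF THE GEOMETRIC MEDIAN IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruce showed that altering $k$ out of $N$ bounded, non-degenerate points in Euclidean space moves their geometric median by $O(k/N)$, and conjectured the same for all uniformly convex Banach spaces. For $k\le N/4$ we determine the worst possible displacement in every Banach space, up to absolute constants, in terms of the modulus of smoothness of the dual space. The formula includes the dependence on both parameters of non-degeneracy. It shows that the conjecture is false, and that the rate $O(k/N)$ holds exactly when the modulus of convexity has power type 2. Our upper bound holds for all $k<N/2$, and in $L_p$ and Schatten spaces it is sharp up to the breakdown point. We also find the optimal constant in Euclidean space and give dimension-free bounds for the median covariance matrix.

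## 1. Background

The breakdown point tells us when outliers can send a statistic to infinity, but it says little about the effect of a few of them. Take 101 equally spaced numbers from 0 to 1. Changing one of them moves the median by at most $1/100$. If we instead take 51 zeros and 50 ones, changing one number can move the median from 0 to 1. A bound that is small when few points are altered therefore needs an assumption on the data. In higher dimensions the natural assumption is that the data do not lie close to a line.

Throughout, $B$ is a real Banach space of dimension at least two, and data sets may contain repeated points.

**Definition 1.** *A **median** of $X=(x_1,\dots,x_N)$ is any minimizer over $B$ of*
$$F_X(y)=\sum_{i=1}^N\|x_i-y\|.$$
*We call $X$ **$(\beta,\gamma)$-spread**, where $0<\beta,\gamma<1$, if it lies in the closed unit ball and, for every affine line $L$, at least $\gamma N$ of its points are at distance at least $\beta$ from $L$.*

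This is the cylinder condition of Bruce [1]. For data in a ball of radius $R$, all distances below are multiplied by $R$.

**Definition 2.** *Let $1\le k<N/2$ and $\eta=k/N$. A **$k$-alteration** $X'$ of $X$ is obtained by deleting at most $k$ points and inserting at most $k$ arbitrary points. We put*
$$D_B=D_B(N,k,\beta,\gamma)=\sup\|M-M'\|,$$
*where $M$ is a median of a $(\beta,\gamma)$-spread set of $N$ points and $M'$ is a median of a $k$-alteration of that set.*

We will often use that $F_X-F_{X'}$ is $2k$-Lipschitz. In a general space medians need not exist or be unique. Our upper bounds apply to every median, and our lower bounds construct the medians they use. In a strictly convex space, non-collinear data have at most one median [2].

The main result of [1] states that in Euclidean space
$$D_B\le\frac{4\eta}{(1-\sqrt{1-\beta^2})\gamma}\qquad\text{when}\qquad 2\eta<(1-\sqrt{1-\beta^2})\gamma.\tag{1}$$
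Conjecture 4 of that paper predicts the rate $O(\eta)$ in every uniformly convex space.

Other known estimates are of two kinds. The first kind quantifies the breakdown point $1/2$ of Lopuhaä and Rousseeuw [3]. Minsker [4] proved that $\|M'\|\le 2(1-\eta)/(1-2\eta)$ in Banach spaces, with a better bound in Hilbert spaces. Bounds of order $1/(1-2\eta)$ in arbitrary metric spaces appear in [5, 6]. None of these tends to zero with $\eta$.

The second kind gives quadratic growth of $F_X$ near its minimum, from which a bound $O(\eta)$ follows. Minsker and Strawn [7] proved this in $\mathbb R^n$, and Schötz [8] in Hadamard spaces. We follow their idea of controlling the median through the growth of $F_X$. However, the only Banach spaces that are Hadamard spaces are Hilbert spaces. In Banach spaces, Romon [9] studies the large-sample behavior of medians, and Bartl, Lugosi, Oliveira and Rico [10] use convexity of power type 2 to estimate Fréchet means. We know of no earlier determination of $D_B$ in general Banach spaces.

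Our main result, Theorem 2, says that for $k\le N/4$, $\beta\le 1/40$ and $1\le\gamma N\le N/2-2$,
$$D_B\asymp\min\Big\{1,\ \frac{\gamma}{\eta}\,\rho_{B^*}\Big(\frac{\eta}{\beta\gamma}\Big)\Big\}.$$
Here $\rho_{B^*}$ is the modulus of smoothness of the dual space, and the implied constants do not depend on $B$. We begin with the Euclidean case, where even the constant can be found.

## 2. Euclidean Space

In this section $B$ is a Hilbert space. When the median moves, the unit vectors from the data points to the median rotate, and this rotation must be paid for by the altered points. The first lemma measures the rotation caused by one data point.

**Lemma 1.** *Let $M'=M+tu$ with $t>0$ and $\|u\|=1$. Let $x$ be at distance $h>0$ from the line through $M$ and $M'$, and put $r=\|M-x\|$ and $r'=\|M'-x\|$. Then*
$$\Big\langle \frac{M'-x}{r'}-\frac{M-x}{r},\,u\Big\rangle\ge h^2t\,\frac{r+r'}{2r^2r'^2}.$$

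*Proof.* Let $a=(M-x)/r$ and $b=(M'-x)/r'$, and let $\varphi$ be the angle between them. Since $tu=r'b-ra$,
$$t\langle b-a,u\rangle=(r+r')(1-\cos\varphi)\ge\tfrac12(r+r')\sin^2\varphi.$$
Computing the area of the triangle $xMM'$ in two ways gives $rr'\sin\varphi=ht$, and the claim follows. □

Summing over the data gives a bound with no smallness condition on $\eta$.

**Theorem 1.** *In a Hilbert space, for all $1\le k<N/2$,*
$$D_B\le\frac{16\,\eta}{\beta^2\gamma}\cdot\frac{1-\eta}{\sqrt{1-2\eta}}.$$
*No constant smaller than 16 works in all the spaces $\mathbb R^n$.*

*Proof.* Put $C_\eta=(1-\eta)/\sqrt{1-2\eta}\ge1$. We first recall from [4, Lemma 2.1] why $\|M'\|\le C_\eta$. Suppose that $T=\|M'\|>1$, and move $M'$ toward the origin at unit speed. Its distance to each retained point decreases at rate at least $\sqrt{1-T^{-2}}$, and its distance to each inserted point increases at rate at most 1. Minimality gives $(N-k)\sqrt{1-T^{-2}}\le k$, that is, $T\le C_\eta$. The same argument with no altered points gives $\|M\|\le1$.

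Write $M'=M+tu$ with $t>0$ and $\|u\|=1$, and let $\phi(s)=F_X(M+su)$. Since $M$ minimizes $F_X$, we have $\phi'_+(0)\ge0$. Since $M'$ minimizes $F_{X'}$ and $F_X-F_{X'}$ is $2k$-Lipschitz, we have $\phi'_-(t)\le2k$.

By convexity, every data point contributes a nonnegative amount to $\phi'_-(t)-\phi'_+(0)$. Lemma 1 applies with $h\ge\beta$ to at least $\gamma N$ of them. Its right side decreases in $r$ and in $r'$, and we have $r\le2$ and $r'\le1+C_\eta$. Therefore
$$2k\ge\gamma N\beta^2t\,\frac{3+C_\eta}{8(1+C_\eta)^2}\ge\frac{\gamma N\beta^2t}{8C_\eta}.$$
This is the stated bound. The example showing that 16 is optimal is in the Appendix. □

The right side of (1) is less than $8\eta/(\beta^2\gamma)$, so the constant printed in [1] is too small when points are moved. Moving a point can change the gradient of $F_X$ by 2, where [1] allows for 1.

## 3. Banach Spaces

A general norm has no angles and need not be differentiable. In their place we use the modulus of smoothness
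$$\rho_B(\tau)=\sup\Big\{\frac{\|x+\tau y\|+\|x-\tau y\|}{2}-1:\ \|x\|=\|y\|=1\Big\}.$$
We write $\rho=\rho_B$ and $\rho_*=\rho_{B^*}$. The following facts are classical; see [11, Section 1.e].

Both functions are convex and 1-Lipschitz, and they satisfy
$$\sqrt{1+\tau^2}-1\le\rho(\tau),\,\rho_*(\tau)\le\tau.\tag{2}$$
In particular $\rho(\tau)/\tau$ is nondecreasing, $\rho$ is invertible, and $s\le\rho^{-1}(s)<2$ for $0<s\le1$. They also have the doubling property
$$\rho(2\tau)\le8\rho(\tau),\qquad\rho_*(2\tau)\le8\rho_*(\tau),\tag{3}$$
for which we include a proof in the Appendix. Writing each norm as a supremum over the dual ball gives
$$2+2\rho_*(\tau)=\sup_{\|a\|,\|b\|\le1}\big(\|a+b\|+\tau\|a-b\|\big).\tag{4}$$
The same identity holds for $\rho$, with $a,b\in B^*$. In terms of the modulus of convexity $\delta_B$, (4) is Lindenstrauss's formula $\rho_*(\tau)=\sup_{0\le\varepsilon\le2}(\tau\varepsilon/2-\delta_B(\varepsilon))$.

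We start with the upper bounds. The substitute for Lemma 1 says that the triangle inequality is strict by a definite amount when the line through two vectors stays away from the origin.

**Lemma 2.** *Let $v\ne w$, with $r=\|v\|\le r'=\|w\|$. Suppose that the line through $v$ and $w$ is at distance at least $h>0$ from the origin. Then for every $\tau>0$,*
$$\|v\|+\|w\|-\|v+w\|\ge\frac{\tau h\|v-w\|}{2r'}-2r\rho_*(\tau).$$

*Proof.* Let $a=v/r$, $b=w/r'$ and $t=\|v-w\|$. From $v+w=r(a+b)+(r'-r)b$ we get Maligranda's inequality [12]
$$\|v\|+\|w\|-\|v+w\|\ge r(2-\|a+b\|).$$
By (4), the right side is at least $r\tau\|a-b\|-2r\rho_*(\tau)$.

It remains to bound $d=r'v-rw=rr'(a-b)$ from below. If $r'>r$, then $d/(r'-r)$ lies on the line through $v$ and $w$. So in all cases
$$\|d\|\ge h(r'-r).$$
We also have $d=(r'-r)v-r(w-v)$. Since $r\ge h$ and $t\ge r'-r$, this gives
$$\|d\|\ge r\big(t-(r'-r)\big)\ge h\big(t-(r'-r)\big).$$
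Averaging the two estimates gives $\|d\|\ge ht/2$. Hence $r\|a-b\|\ge ht/(2r')$. □

We now sum over the data. The resulting estimate does not require the data set to be bounded.

**Lemma 3.** *Let $M$ be a median of $X$, and let $r,h>0$. Suppose that for every line $L$ through $M$, at least $\gamma N$ data points are within distance $r$ of $M$ and at distance at least $h$ from $L$. Then every median $M'$ of a $k$-alteration of $X$ satisfies*
$$\min\{\|M'-M\|,r\}\le\frac{r\gamma}{\eta}\,\rho_*\Big(\frac{16\,\eta r}{\gamma h}\Big).$$

*Proof.* Let $t$ be the left side, and assume that $t>0$. Let $Y$ be the point of the segment $[M,M']$ at distance $t$ from $M$.

Since $F_{X'}(M')\le F_{X'}(M)$, we have $F_X(M')-F_X(M)\le2k\|M'-M\|$. By convexity, $F_X(Y)-F_X(M)\le2kt$. Since $M$ minimizes $F_X$, it follows that
$$F_X(M)+F_X(Y)-2F_X\Big(\frac{M+Y}2\Big)\le2kt.$$
The left side is the sum of the nonnegative numbers $\|v_i\|+\|w_i\|-\|v_i+w_i\|$, where $v_i=M-x_i$ and $w_i=Y-x_i$. Lemma 2 applies to at least $\gamma N$ of them, with smaller norm at most $r$ and larger norm at most $2r$. Therefore
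$$\gamma N\Big(\frac{\tau ht}{4r}-2r\rho_*(\tau)\Big)\le2kt.$$
With $\tau=16\eta r/(\gamma h)$ this reads $4kt-2\gamma Nr\rho_*(\tau)\le2kt$, which is the claim. □

When almost half of the points are altered, the median can travel far from the data. Here the relevant quantity is the smoothness of $B$ itself.

**Lemma 4.** *If $X$ lies in the unit ball, then $\|M\|\le2$ and $\|M-M'\|\le 8/\rho^{-1}(1-2\eta)$.*

*Proof.* The first claim follows from $N(\|M\|-1)\le F_X(M)\le F_X(0)\le N$.

Assume that $T=\|M'\|>0$. For $\|x\|\le1$ we have
$$\|M'-x\|+\|\tfrac12M'+x\|\ge\tfrac32T,\qquad \|\tfrac12M'-x\|+\|\tfrac12M'+x\|\le T+T\rho(2/T).$$
Subtracting, we see that passing from $M'$ to $M'/2$ decreases the distance to each retained point by at least $T/2-T\rho(2/T)$. It increases the distance to each inserted point by at most $T/2$. Since $M'$ is a median,
$$1-2\rho(2/T)\le\frac{k}{N-k}\le2\eta.$$
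Thus $\rho(4/T)\ge2\rho(2/T)\ge1-2\eta$, and so $T\le4/\rho^{-1}(1-2\eta)$. Finally, $\|M\|\le2\le4/\rho^{-1}(1-2\eta)$. □

We turn to the lower bounds. The first difficulty is to produce a median of the altered data in a space that may not be reflexive. We use Ekeland's variational principle [13] in the following form. If $G:B\to\mathbb R$ is continuous and bounded below, $\lambda>0$ and $y\in B$, then there is a $z\in B$ such that
$$G(z)+\lambda\|z-y\|\le G(y),\qquad G(w)+\lambda\|w-z\|>G(z)\quad\text{for all }w\ne z.$$

**Lemma 5.** *Let $M$ be a median of $X$, let $y\in B$, and let $I$ be a set of $k$ indices. Put $G(w)=\sum_{i\notin I}\|x_i-w\|$. There is a $z$ such that replacing every $x_i$, $i\in I$, by $z$ gives a data set whose unique median is $z$, and*
$$2k\|z-M\|\ge k\|y-M\|-\big(G(y)-G(M)\big).$$
*For a suitable choice of $I$, this inequality holds with $F_X$ in place of $G$.*

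*Proof.* Apply Ekeland's principle with $\lambda=k$. Its second conclusion says exactly that $z$ is the unique median of the new data.

Its first conclusion says that $H(z)\le H(y)$, where $H(w)=G(w)+k\|w-y\|$. The function $H-F_X$ is $2k$-Lipschitz and $F_X(z)\ge F_X(M)$. Therefore
$$2k\|z-M\|\ge H(M)-H(z)\ge H(M)-H(y),$$
which is the stated inequality.

For the last claim, let $I$ index the $k$ largest of the numbers $\|x_i-y\|-\|x_i-M\|$. The sum of all $N$ of these numbers is nonnegative, so their sum over $I$ is nonnegative too. Hence $G(y)-G(M)\le F_X(y)-F_X(M)$. □

So the median can be moved along any direction in which $F_X$ grows slowly. To find such a direction we locate a nearly flat piece of the unit sphere.

**Lemma 6.** *Let $0<\tau\le1/2$ and $\varepsilon=\rho_*(\tau)/(2\tau)$. There are unit vectors $e,v\in B$ such that*
$$\|e+sv\|\le1+\tau|s|\quad\text{for }|s|\le\varepsilon,\tag{5}$$
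$$\|\alpha e+sv\|\ge\tfrac14\max\{|\alpha|,|s|\}\quad\text{for all real }\alpha,s.\tag{6}$$

*Proof.* By (4) there are $a,b$ in the unit ball such that $e_0=(a+b)/2$ and $v_0=(a-b)/2$ satisfy
$$\|e_0\|+\tau\|v_0\|\ge1+\tau\varepsilon.$$
Both vectors have norm at most 1, so $\|v_0\|\ge\varepsilon$ and $\|e_0\|\ge1/2$. Moreover $\|e_0\pm v_0\|\le1\le\|e_0\|+\tau\|v_0\|$.

Let $e$ and $v$ be the normalizations of $e_0$ and $v_0$, and let $s_0=\|v_0\|/\|e_0\|\ge\varepsilon$. Then $\|e\pm s_0v\|\le1+\tau s_0$, and (5) follows by convexity.

By (5), both one-sided derivatives at 0 of the convex function $s\mapsto\|e+sv\|$ lie in $[-\tau,\tau]$. So $\|e+sv\|\ge1-\tau|s|$ for all $s$. By homogeneity, $\nu=\|\alpha e+sv\|$ satisfies $\nu\ge|\alpha|-|s|/2$. The triangle inequality gives $\nu\ge|s|-|\alpha|$. Together these give $4\nu\ge|s|$ and $3\nu\ge|\alpha|$. □

Our extremal data sets are crosses, like the Euclidean example in [7, Remark 2.4], but their arms may meet at a very small angle. The next lemma shows that they are still spread.

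**Lemma 7.** *Let $\beta\le1/40$, $\|e\|=1$, $\|u\|\le1$ and $\operatorname{dist}(u,\mathbb Re)\ge5\beta$. Then every line is at distance more than $\beta$ from at least two of the four points $\pm e,\pm u$.*

*Proof.* Suppose that three of the points are within $\beta$ of a line $L$. They include an opposite pair, so by convexity the origin is within $\beta$ of $L$. They also include one of $\pm e$ and one of $\pm u$.

Let $w$ be a unit vector parallel to $L$. Then there are $\lambda,\mu$ with $\|e-\lambda w\|\le2\beta$ and $\|u-\mu w\|\le2\beta$. Since $|\lambda|\ge1-2\beta$ and $|\mu|\le1+2\beta$,
$$\Big\|u-\frac\mu\lambda e\Big\|\le2\beta\Big(1+\frac{|\mu|}{|\lambda|}\Big)\le\frac{4\beta}{1-2\beta}<5\beta.$$
This is a contradiction. □

We can now prove the main result.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $B$ be any real Banach space of dimension at least two, let $1\le k<N/2$, and put*
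$$\Phi=\min\Big\{1,\ \frac\gamma\eta\,\rho_{B^*}\Big(\frac{\eta}{\beta\gamma}\Big)\Big\}.$$

*(a) For all $\beta$ and $\gamma$,*
$$D_B\le\frac{C\,\Phi}{\rho_B^{-1}(1-2\eta)}.$$

*(b) If $\beta\le1/40$ and $1\le\gamma N\le N/2-2$, then $D_B\ge c\,\Phi$. In particular, if also $k\le N/4$, then*
$$c\,\Phi\le D_B\le2C\,\Phi.$$

*(c) Let $\beta,\gamma$ be as in (b), and suppose that some $\theta\in(0,1)$ satisfies $\rho_B(\theta\tau)\le\theta\rho_B(\tau)/4$ for all $0<\tau\le1$. Then*
$$D_B\ge\frac{c\,\theta\,\Phi}{\rho_B^{-1}(1-2\eta)}.$$

*Both lower bounds are obtained by replacing $k$ points.*

*Proof.* Write $\sigma=\eta/(\beta\gamma)$, so that $\Phi=\min\{1,\rho_*(\sigma)/(\beta\sigma)\}$.

**(a)** Since $\|M\|\le2$, Lemma 3 applies with $r=3$ and $h=\beta$. Put $A=(\gamma/\eta)\rho_*(48\sigma)$. If $A<1$, that lemma gives $\|M-M'\|\le3A$. If $A\ge1$, we use Lemma 4. As $\rho^{-1}(1-2\eta)<2$, in both cases
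$$\|M-M'\|\le\frac{8\min\{1,A\}}{\rho^{-1}(1-2\eta)}.$$
By (3), $\min\{1,A\}\le8^6\Phi$.

**(b)** Apply Lemma 6 with $\tau=\min\{1/2,\sigma/640\}$, and put
$$u=\tfrac12e+20\beta v.$$
Then $\|u\|\le1$, and (6) gives $\|u\|\ge1/8$ and $\operatorname{dist}(u,\mathbb Re)\ge5\beta$.

Let $m=\lceil\gamma N/2\rceil$. Our assumptions imply that $m\le\gamma N$ and $4m\le N$. Let $X$ consist of $m$ pairs $\pm e$, of $\lfloor N/2\rfloor-m\ge m$ pairs $\pm u$, and of one point at the origin if $N$ is odd. By Lemma 7, $X$ is $(\beta,\gamma)$-spread. The origin minimizes the sum of the distances to each opposite pair, so it is a median.

Put $s=\min\{1,\varepsilon/(40\beta)\}$ and $y=su$. Each pair $\pm u$ has the same total distance to $y$ as to the origin. For the other pairs we have
$$e\pm y=(1\pm s/2)e\pm20\beta sv,\qquad\frac{20\beta s}{1\pm s/2}\le\varepsilon.$$
So (5) gives
$$\|e+y\|+\|e-y\|\le2+40\beta\tau s.$$

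In every opposite pair, at least one point $x_i$ satisfies $\|x_i-y\|\ge\|x_i\|$. There are at least $k$ pairs. So we may choose a set $I$ of $k$ indices that contains the point at the origin, if there is one, and otherwise only points with this property. In the notation of Lemma 5,
$$G(y)-G(0)\le40\beta\tau sm\le40\beta\gamma N\tau s\le\frac{ks}{16}.$$
Since $\|y\|\ge s/8$, Lemma 5 gives a new median $z$ with
$$\|z\|\ge\frac s{32}=\frac1{32}\min\Big\{1,\frac{\rho_*(\tau)}{80\beta\tau}\Big\}.$$
If $\tau=1/2$, then (2) gives $s\ge1/10$. If $\tau=\sigma/640$, then (3) gives $\rho_*(\tau)/\tau\ge8^{-10}\rho_*(\sigma)/\sigma$. In both cases $\|z\|\ge c\Phi$.

The two-sided estimate follows from (a), since $\rho^{-1}(1-2\eta)\ge1/2$ when $\eta\le1/4$.

**(c)** Put $\tau=(16/\theta)\rho^{-1}(1-2\eta)$. If $\tau>1$, the claim follows from (b) after dividing $c$ by 16. Assume that $\tau\le1$. It suffices to show that $D_B\ge1/\tau$. By convexity,
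$$\theta\rho(\tau)\ge16(1-2\eta).\tag{7}$$

Choose unit vectors $x,y$ with $\|x+\tau y\|+\|x-\tau y\|\ge2+\rho(\tau)$. Choose norm-one functionals $f_\pm$ with $f_\pm(x\pm\tau y)=\|x\pm\tau y\|$. Then
$$(f_++f_-)(x)+\tau(f_+-f_-)(y)\ge2+\rho(\tau),$$
so $\tau\|f_+-f_-\|\ge\rho(\tau)$. The version of (4) for $\rho$, used at $\theta\tau$, now gives
$$\|f_++f_-\|\le2+2\rho(\theta\tau)-\theta\rho(\tau)\le2-\tfrac12\theta\rho(\tau).\tag{8}$$

By Riesz's lemma there is a unit vector $y'$ with $\operatorname{dist}(y',\mathbb Ry)\ge1/2$. Let $m=\lfloor N/4\rfloor$. Our assumptions force $N\ge6$, so $m\ge N/8$, and also $2m\ge\gamma N$. Let $X$ consist of $m$ pairs $\pm y$, of $\lfloor N/2\rfloor-m$ pairs $\pm y'$, and of the origin if $N$ is odd. As before, $X$ is $(\beta,\gamma)$-spread and the origin is a median.

Keep all the pairs $\pm y$, and replace $k$ of the other $N-2m\ge N/2$ points by $z=x/\tau$. For each retained point $x_i$, take a norm-one functional $f_i$ with $f_i(z-x_i)=\|z-x_i\|$, using $f_\pm$ when $x_i=\mp y$. By (7) and (8), the sum $f=\sum f_i$ satisfies
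$$\|f\|\le N-k-\tfrac12m\theta\rho(\tau)\le N-k-(N-2k)=k.$$
Consequently, for every $w\in B$,
$$F_{X'}(w)\ge\sum f_i(w-x_i)+k\|w-z\|=F_{X'}(z)+f(w-z)+k\|w-z\|\ge F_{X'}(z).$$
Thus $z$ is a median of the altered data, and $\|z\|=1/\tau$. □

Some hypothesis is needed in (c). In $\ell_1^2$ medians are computed coordinatewise, so $D_B\le4$ for all $k<N/2$, although $\rho(\tau)=\tau$. We do not determine the order of $D_B$ near the breakdown point in spaces that fail this hypothesis, nor for $\beta,\gamma$ outside the range in (b).

The theorem settles the conjecture of [1]. It also confirms the belief expressed there that uniform convexity is necessary.

**Corollary 2.1.** *Fix $\beta\le1/40$ and $\gamma<1/2$, and let $k/N\to0$.*

*(i) $D_B\to0$ if and only if $B$ is uniformly convex.*

*(ii) $D_B=O(k/N)$ if and only if there is a $c_0>0$ with $\delta_B(\varepsilon)\ge c_0\varepsilon^2$ for all $0<\varepsilon\le2$.*

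*Proof.* When $k/N$ is small, $N$ is large, so Theorem 2 gives $D_B\asymp\min\{1,\rho_*(\sigma)/(\beta\sigma)\}$. By Lindenstrauss's formula, $\rho_*(\sigma)=o(\sigma)$ exactly when $B$ is uniformly convex. By the same formula, $\rho_*(\sigma)=O(\sigma^2)$ exactly when $\delta_B$ has a quadratic lower bound. □

For the classical spaces we obtain the answer for every $k<N/2$. Let $S_p^n$ denote the real $n\times n$ matrices with the Schatten $p$-norm, where $n\ge2$.

**Corollary 2.2.** *Let $1<p<\infty$, $P=\max\{p,2\}$ and $Q=\min\{p,2\}$. Let $B$ be $S_p^n$ or an $L_p$ space of dimension at least two. For $\beta,\gamma$ as in Theorem 2(b) and all $1\le k<N/2$,*
$$D_B\asymp\frac{1}{(1-2\eta)^{1/Q}}\,\min\Big\{1,\Big(\frac{\eta}{\gamma\beta^{P}}\Big)^{1/(P-1)}\Big\},$$
*with constants depending only on $p$. The upper bound holds for all $\beta$ and $\gamma$.*

*Proof.* For $0<\tau\le2$ these spaces satisfy $\rho(\tau)\asymp\tau^Q$ and $\rho_*(\tau)\asymp\tau^{P/(P-1)}$, with constants depending only on $p$ [11, 14]. Since $Q>1$, the hypothesis of Theorem 2(c) holds with $\theta$ depending only on $p$. If $\sigma\le1$, substitute these estimates into the theorem. If $\sigma>1$, then $\Phi\ge\sqrt2-1$ by (2), and the minimum displayed above equals 1. □

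So the conjecture fails already in the uniformly convex plane $\ell_4^2$, where the true rate is $(k/N)^{1/3}$. In infinite dimensions the failure needs no special configuration, and it occurs however well the data are spread.

**Corollary 2.3.** *Let $2<p<\infty$. Let $X$ be any data set in $\ell_p$ whose median $M$ is at distance at least $r>0$ from every data point. Then replacing $k$ points can move the median by at least $\frac r4\,\eta^{1/(p-1)}$.*

*Proof.* Put $s=r\eta^{1/(p-1)}$, $r_i=\|x_i-M\|$ and $y_j=M+se_j$, where $(e_j)$ is the standard basis. As $j\to\infty$,
$$\|x_i-y_j\|-r_i\to(r_i^p+s^p)^{1/p}-r_i\le\frac{s^p}{p\,r^{p-1}}=\frac{\eta s}p.$$
Since $p>2$, we have $F_X(y_j)-F_X(M)\le ks/2$ for large $j$. Lemma 5 now gives a displacement of at least $s/4$. □

## 4. Applications to PCA

Bruce [1] proposed to base principal component analysis on a median of the matrices $x_ix_i^T$. The Frobenius version of this idea is studied in [15]. Our results tell us how the choice of matrix norm affects its robustness.

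**Definition 3.** *For $X=(x_1,\dots,x_N)$ in Euclidean $\mathbb R^n$, a **median covariance matrix** $\Sigma_p(X)$ is a median of $x_1x_1^T,\dots,x_Nx_N^T$ in $S_p^n$.*

For $1<p<\infty$ every such median is symmetric, because by strict convexity symmetrizing a non-symmetric matrix decreases its distance to each $x_ix_i^T$.

To apply Theorem 2 we need the matrices to be spread, and this can be read off from the original vectors. The condition $\gamma>1/2$ below is needed, since the four vectors $\pm e_1,\pm e_2$ produce only two matrices.

**Lemma 8.** *If $X\subset\mathbb R^n$ is $(\beta,\gamma)$-spread with $\gamma>1/2$, then the matrices $x_ix_i^T$ are $(\beta^2/6,\,2\gamma-1)$-spread in $S_p^n$.*

*Proof.* The matrices lie in the unit ball. Put $h=\beta^2/6$ and fix a line $L$ in $S_p^n$. Call a data point $y$ *close* if some point $A_y\in L$ satisfies $\|yy^T-A_y\|_p<h$. We may assume that close points exist. Let $x$ and $z$ be close points for which $A_x$ and $A_z$ are the two extreme choices along $L$.

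For every close $y$ there is then a $\lambda\in[0,1]$ such that
$$E=yy^T-\lambda xx^T-(1-\lambda)zz^T$$
has Schatten norm, and hence operator norm, less than $2h$. By symmetry, suppose that $a=\lambda\|x\|_2^2\ge(1-\lambda)\|z\|_2^2$. Then $\|y\|_2^2<2a+2h$.

We claim that $\operatorname{dist}(y,\mathbb Rx)<\beta$. This is clear if $a=0$ or $y=0$. Otherwise let $\varphi$ be the angle between $x$ and $y$. Choose a unit vector $w\perp y$ with $|\langle x,w\rangle|=\|x\|_2\sin\varphi$. The inequality $|w^TEw|<2h$ gives $a\sin^2\varphi<2h$. Therefore
$$\operatorname{dist}(y,\mathbb Rx)^2=\|y\|_2^2\sin^2\varphi<6h=\beta^2.$$

So every close point is at distance less than $\beta$ from one of two fixed lines in $\mathbb R^n$. There are at most $2(1-\gamma)N$ such points. □

**Theorem 3.** *Let $1<p<\infty$ and $P=\max\{p,2\}$. Let $X\subset\mathbb R^n$ be $(\beta,\gamma)$-spread with $\gamma>1/2$, and let $X'$ be a $k$-alteration of $X$ with $k\le N/4$. Then*
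$$\|\Sigma_p(X)-\Sigma_p(X')\|_p\le C_p\Big(\frac{\eta}{(2\gamma-1)\beta^{2P}}\Big)^{1/(P-1)},$$
*where $C_p$ depends only on $p$. For $p\ge2$ the exponent of $\eta$ cannot be improved, even in $\mathbb R^3$.*

*Proof.* The inequality follows from Lemma 8 and Corollary 2.2.

For sharpness, let $X$ consist of $N/6$ copies of each vertex of a regular hexagon inscribed in the unit circle of $e_3^\perp$. No three vertices are collinear, so $X$ is $(\beta,2/3)$-spread for some absolute $\beta>0$.

The median $\Sigma=\Sigma_p(X)$ is unique. Compressing a matrix to the plane $e_3^\perp$ does not increase its distance to any data matrix, so $\Sigma$ is supported on that plane. By the symmetries of the hexagon it is a multiple $\mu$ of the identity there. Its distance to each data matrix is thus $d=(|\mu|^p+|1-\mu|^p)^{1/p}\ge1/2$.

Let $F$ be the sum of the distances to the data matrices. Put $E=e_3e_3^T$ and $s=\frac12\eta^{1/(p-1)}$. Then
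$$F(\Sigma+sE)-F(\Sigma)=N\big((d^p+s^p)^{1/p}-d\big)\le\frac{ks}p\le\frac{ks}2.$$
Insert $k$ copies of the vector $\sqrt T\,e_3$. The new median $\Sigma'$ minimizes $H(W)=F(W)+k\|TE-W\|_p$. As $T\to\infty$, we have $\|TE-\Sigma\|_p-\|(T-s)E-\Sigma\|_p\to s$. Since $F(\Sigma')\ge F(\Sigma)$, for large $T$ we obtain
$$k\|\Sigma'-\Sigma\|_p\ge H(\Sigma)-H(\Sigma')\ge H(\Sigma)-H(\Sigma+sE)\ge\frac{ks}4.$$
Hence $\|\Sigma'-\Sigma\|_p\ge\frac18\eta^{1/(p-1)}$. □

Suppose that $\Sigma_p(X)$ has a gap $g>0$ after its $j$ largest eigenvalues. By the Davis–Kahan theorem [16], the projection onto the first $j$ principal components changes in operator norm by at most $2\|\Sigma_p(X)-\Sigma_p(X')\|_p/g$. So for $1<p\le2$ the principal components move by $O(k/N)$, with a constant independent of the dimension. For $p>2$ the median covariance matrix itself can move by much more.

## 5. Appendix

Two computations were postponed. The first shows that the constant in Theorem 1 is optimal, and the second proves (3).

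**The constant 16.** Fix $n>4$ and $0<h<1$, and put $a=\sqrt{1-h^2}$. Choose $h$ so that $g_0=\sqrt{(1+a)/2}$ is rational; such $h$ can be arbitrarily small. Let $K$ be a large multiple of $2n$ for which $Kg_0$ is an integer. In $\mathbb R^{n+1}$, with orthonormal basis $e_0,\dots,e_n$, let $X$ consist of

- $K/(2n)$ copies of each point $ae_0\pm he_j$, for $1\le j\le n$;
- $Kg_0-1$ copies of $-e_0$;
- one copy of $e_0$.

Form $X'$ by moving the last point to $-e_0$, so that $k=1$. Both medians are unique, and by symmetry they lie on $\mathbb Re_0$. Put
$$g(t)=\frac{1+a-t}{\sqrt{(1+a-t)^2+h^2}}.$$
This function is strictly decreasing, with $g(0)=g_0$ and $g'(0)=-h^2(2+2a)^{-3/2}$.

For $0<t<2$, the derivatives of $F_X$ and $F_{X'}$ along the axis at $(t-1)e_0$ are $K(g_0-g(t))-2$ and $K(g_0-g(t))$. For $t<0$ both derivatives are negative. Hence $M'=-e_0$, and $t=\|M-M'\|$ solves $g_0-g(t)=2/K$. As $K\to\infty$,
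$$K\|M-M'\|\to\frac{2(2+2a)^{3/2}}{h^2}.$$

Next we check that $X$ is spread. Put $\beta^2=h^2(1-n^{-1/2})$. Given a line $L$, let $\Pi$ be the orthogonal projection onto a two-dimensional subspace containing $L-ae_0$. If one of the points $ae_0\pm he_j$ is within $\beta$ of $L$, then $h^2(1-\|\Pi e_j\|^2)\le\beta^2$, that is, $\|\Pi e_j\|^2\ge n^{-1/2}$. Since $\sum_j\|\Pi e_j\|^2\le2$, this happens for at most $2\sqrt n$ values of $j$. So $X$ is $(\beta,\gamma)$-spread with $\gamma N=K(1-2n^{-1/2})$.

Therefore, as $K\to\infty$, we have $\eta\to0$ and
$$\frac{\beta^2\gamma}{\eta}\|M-M'\|\to2(2+2a)^{3/2}(1-n^{-1/2})(1-2n^{-1/2}).$$
The right side tends to 16 as $h\to0$ and $n\to\infty$. The side condition in (1) also holds for large $K$.

**The doubling property.** Let $0<\tau\le1/3$. For unit vectors $x,y$, put $\phi(s)=\|x+sy\|$ and $\Delta(s)=\phi(s+\tau)+\phi(s-\tau)-2\phi(s)$. Then
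$$\phi(2\tau)+\phi(-2\tau)-2=\Delta(\tau)+2\Delta(0)+\Delta(-\tau).$$
We have $\Delta(s)\le2\phi(s)\rho(\tau/\phi(s))$ and $\phi(\pm\tau)\ge1-\tau$. Using first that $\rho(s)/s$ is nondecreasing and then that $\rho$ is convex, we get
$$\rho(2\tau)\le2\rho(\tau)+2(1-\tau)\rho\Big(\frac\tau{1-\tau}\Big)\le(4-4\tau)\rho(\tau)+2\tau\rho(2\tau).$$
Since $(4-4\tau)/(1-2\tau)\le8$, this proves (3) for $\tau\le1/3$.

For $\tau>1/3$, (2) gives $\tau\le7\rho(\tau)$, and so $\rho(2\tau)\le\rho(\tau)+\tau\le8\rho(\tau)$. The same proof applies to $B^*$.
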